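\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Fractional Partition and Maximizing Average Profit:\\ A Short Proof of Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tasks with positive integer profits and times are to be divided among
$m$ processors. The fractional partition problem asks whether all
processors can earn the same profit per unit time, and the maximizing
average profit problem asks how large the smallest of these rates can
be. We give a short proof of a theorem of Xu and Cui: the first problem
is NP-complete and the second NP-hard for each fixed $m\ge2$, and both
statements hold in the strong sense when $m$ is part of the input. One
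construction serves all cases. It turns each number $c$ of an equal-sum
partition instance into a task of profit $c$ and time $c$, and adds $m$
tasks of profit $2$ and time $1$. Its correctness follows from the
pigeonhole principle. For completeness we also give the known
pseudo-polynomial algorithm for fixed $m$.
\end{abstract}

\section{Introduction}

Let $A=(a_1,\dots,a_n)$ and $B=(b_1,\dots,b_n)$ be lists of positive
integers. In the $n$-vehicle exploration problem, $a_i$ is the fuel
capacity of vehicle $i$ and $b_i$ is its consumption per unit distance.
Xu and Cui \cite{XC} studied a variant in which the fleet is split into
groups $I_1,\dots,I_m$, and the members of a group pool their fuel and
stay together. Making the shortest range as long as possible leads to
\begin{equation}\label{eq:map}
\max_{I_1,\dots,I_m}\ \min_{1\le j\le m}\
\frac{\sum_{i\in I_j}a_i}{\sum_{i\in I_j}b_i}.
\end{equation}
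Reading $a_i$ as the profit of a task and $b_i$ as its time, they named
this the maximizing average profit problem (MAP). The fractional
partition problem (FP) asks whether the $m$ ratios can be made equal.

The main result of \cite{XC} is that FP is NP-complete and MAP is
NP-hard for each fixed $m\ge2$, and strongly so when $m$ is part of the
input. It is proved by two reductions, from Partition and from
3-Partition. Each pads the instance with many small tasks, introduces a
perturbation chosen from the root of a quadratic equation, bounds the
effect of that perturbation, and ends with a coprimality argument. If
$K$ is the target sum, the first reduction creates $8K+m+2$ tasks. It
has polynomial size only because equal tasks are recorded by their
multiplicities.

Several neighbouring results are known. Han, Tao and Xia
\cite[Theorem~1]{HTX} proved, in the language of fair division, that FP
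is NP-complete for $m=2$ even when every $b_i$ is $1$. They use
geometrically growing values and recover the partition in four steps.
Elkind and Orlin \cite{EO} proved the hardness of finding two subsets
with equal average, where the subsets need not cover the input. Settling
debts with the fewest transfers amounts to splitting a list of integers
into as many zero-sum groups as possible; this is NP-hard (see Verhoeff
\cite{V}), and strongly so (P\u{a}tca\c{s} \cite{P}). The familiar way
to encode $m$ equal sums in the zero-sum setting is to add $m$ copies of
$-K$, of which each group needs one. In a similar spirit, Bhawalkar et
al.\ \cite[Theorem~B.1]{B} use a limited supply of valuable items to
subsidize the others under constraints on averages.

In this paper we prove all the hardness statements of \cite{XC} from one
lemma. Forcing one special item into each group is an old device, as the
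last two examples show. Our observation is that, for ratios, the special
items can be constants. Give every input number a task whose profit
equals its time, and add $m$ tasks of profit $2$ and time $1$. The input
numbers are copied unchanged, and no target value, scaling, estimate or
divisibility argument enters the lemma. The reductions are polynomial
even when every task is listed separately. The only outside facts used
are the NP-completeness of Partition \cite{K} and the strong
NP-completeness of 3-Partition \cite{GJ}, which are also the starting
points of \cite{XC}.

Section 2 defines the two problems. Section 3 contains the hardness
proof. Section 4 recalls the algorithm for fixed $m$, and Section 5 has
closing comments.

\section{The models}

An instance consists of an integer $m\ge2$ and $n\ge m$ tasks
$(a_i,b_i)$ with positive integer entries. As in \cite{XC}, entries may
repeat. Put $S=\sum_i a_i$ and $T=\sum_i b_i$. For a partition of
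$\{1,\dots,n\}$ into groups $I_1,\dots,I_m$, which must be nonempty for
the ratios to be defined, write
$$r_j=\frac{\sum_{i\in I_j}a_i}{\sum_{i\in I_j}b_i},\qquad j=1,\dots,m.$$

\begin{definition}[Maximizing average profit]
Find the largest value of $\min_j r_j$ over all such partitions.
\end{definition}

\begin{definition}[Fractional partition]
Decide whether some such partition has $r_1=\dots=r_m=S/T$.
\end{definition}

The number $S/T$ is the weighted mean of the $r_j$ with the positive
weights $\sum_{i\in I_j}b_i/T$. Hence every partition has
$\min_j r_j\le S/T$, and
\begin{equation}\label{eq:mean}
\min_j r_j=S/T\iff r_1=\dots=r_m\iff r_1=\dots=r_m=S/T.
\end{equation}

Numbers are written in binary. A problem is \emph{strongly} NP-complete
or NP-hard if it remains so when they are written in unary.

\section{Complexity analysis}

The following lemma is applied to Partition in the first subsection and
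to 3-Partition in the second.

\begin{lemma}\label{lem}
A list $C=(c_1,\dots,c_k)$ of positive integers can be split into $m$
parts of equal sum if and only if FP, with $m$ groups, has a solution for
$$A=(c_1,\dots,c_k,\underbrace{2,\dots,2}_{m}),\qquad
B=(c_1,\dots,c_k,\underbrace{1,\dots,1}_{m}).$$
\end{lemma}

\begin{proof}
Call the last $m$ tasks \emph{bonus tasks}. If group $j$ contains $t_j$
bonus tasks and its numbers from $C$ add up to $x_j$, then
\begin{equation}\label{eq:ratio}
r_j=\frac{x_j+2t_j}{x_j+t_j}=1+\frac{t_j}{x_j+t_j}.
\end{equation}

Given $m$ parts of equal sum, add one bonus task to each. The ratios are
then equal, which solves FP by \eqref{eq:mean}.

Conversely, suppose that the ratios are equal. Some group has a bonus
task, so the common ratio exceeds $1$, and therefore every group has a
bonus task. There are only $m$ of these, so every $t_j$ is $1$. Now
$r_j=1+1/(x_j+1)$, and hence the $x_j$ are equal.
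\end{proof}

\subsection{NP-completeness}

\begin{theorem}\label{thm:fp}
For each fixed $m\ge2$, the problem FP is NP-complete.
\end{theorem}

\begin{proof}
A partition is verified by checking that each group is nonempty and
satisfies $T\sum_{i\in I_j}a_i=S\sum_{i\in I_j}b_i$. So FP is in NP,
whether or not $m$ is fixed. We reduce from Partition, which is
NP-complete \cite{K,GJ}:

\begin{quote}
$Q_1$: Given positive integers with total $2K$, can they be split into
two parts of sum $K$?
\end{quote}

Append $m-2$ copies of $K$ to obtain a list $C$ with total $mK$. In a
splitting of $C$ into $m$ parts of sum $K$, each new entry fills a part
by itself. Such a splitting therefore exists exactly when the answer to
$Q_1$ is yes. Lemma~\ref{lem} turns $C$ into an equivalent instance of
FP in polynomial time.
\end{proof}

\begin{theorem}\label{thm:map}
For each fixed $m\ge2$, the problem MAP is NP-hard.
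\end{theorem}

\begin{proof}
By \eqref{eq:mean}, FP has a solution exactly when the optimum of MAP on
the same instance is $S/T$. Apply Theorem~\ref{thm:fp}.
\end{proof}

\subsection{Strong NP-completeness}

\begin{theorem}\label{thm:sfp}
When $m\ge2$ is part of the input, FP is strongly NP-complete.
\end{theorem}

\begin{proof}
Membership in NP was shown above. We reduce from 3-Partition, which is
strongly NP-complete \cite{GJ}:

\begin{quote}
$Q_2$: Given a list $C$ of $3m$ positive integers with total $mK$, each
strictly between $K/4$ and $K/2$, can it be split into $m$ parts of sum
$K$?
\end{quote}

Apply Lemma~\ref{lem} to $C$ itself. The construction only copies $C$
and appends ones and twos, so it takes polynomial time in unary as well.
\end{proof}

\begin{theorem}\label{thm:smap}
When $m\ge2$ is part of the input, MAP is strongly NP-hard.
\end{theorem}

\begin{proof}
The reduction from FP in Theorem~\ref{thm:map} leaves the instance
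unchanged. Apply Theorem~\ref{thm:sfp}.
\end{proof}

This completes the proof of the main result. The next two remarks relate
it to other problems.

\begin{remark}\label{rem:makespan}
Let $L$ be the minimum makespan of jobs of lengths $c_1,\dots,c_k$ on
$m$ identical machines. The optimum of MAP on the instance of
Lemma~\ref{lem} is exactly $1+1/(L+1)$. Indeed, by \eqref{eq:ratio} a
partition has value $1$ if some group lacks a bonus task, and value
$1+1/(\max_j x_j+1)$ otherwise. Every assignment of the jobs arises from
a partition of the second kind.
\end{remark}

\begin{remark}
The further restriction $b_i=1$ of \cite{HTX} is not part of the theorem
of \cite{XC}. It can be obtained in Theorems
\ref{thm:fp}--\ref{thm:smap} by shifting the zero-sum construction
mentioned in the introduction. For a list $C$ with total $mK$, where $K$
is an integer, take unit-time tasks of profits $K+1+c_i$ and $m$ extra
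unit-time tasks of profit $1$. Then $S/T=K+1$. A group with $t$ extra
tasks, whose numbers from $C$ add up to $x$, has this ratio exactly when
$x=tK$. For a nonempty group this forces $t\ge1$. So a partition solves
FP exactly when every group has $t=1$ and $x=K$.
\end{remark}

\section{Pseudo-polynomial algorithm}

For fixed $m$ the hardness cannot be made strong unless
$\mathrm{P}=\mathrm{NP}$. This follows from the dynamic program of
\cite{XC}, which we restate briefly.

\begin{theorem}
For each fixed $m\ge2$, both FP and MAP can be solved with
$O(n(ST)^{m-1})$ arithmetic operations, and so in pseudo-polynomial time.
\end{theorem}

\begin{proof}
Assign the first $i$ tasks to $m$ groups, allowing empty groups for now,
and let $p_j$ and $q_j$ be the total profit and time of group $j$. Let
$V_i$ be the set of vectors $(p_1,q_1,\dots,p_{m-1},q_{m-1})$ that arise.
Then $V_0=\{0\}$. The vectors of $V_i$ are obtained from those of
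$V_{i-1}$ by adding $(a_i,b_i)$ to one of the $m-1$ pairs, or to none if
task $i$ goes to group $m$. Each $V_i$ fits in a Boolean table with
$((S+1)(T+1))^{m-1}$ entries, so $V_n$ is computed within the stated
bound.

Complete each vector of $V_n$ by $p_m=S-\sum_{j<m}p_j$ and
$q_m=T-\sum_{j<m}q_j$. The groups are nonempty exactly when all $q_j$ are
positive. The largest value of $\min_j p_j/q_j$ over these vectors is the
optimum of MAP, and comparing it with $S/T$ decides FP.
\end{proof}

\section{Conclusion and future work}

With one bonus task per processor, FP contains equal-sum partition and
MAP contains makespan minimization on identical machines. This accounts
for their hardness for fixed $m\ge2$ and for their strong hardness when
$m$ is part of the input. By Remark~\ref{rem:makespan}, the optimum of
our instances tends to $1$ as the makespan grows, while every partition
has value at least $1$. A study of how well MAP can be approximated
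within constant factors would therefore need other instances.

\begin{thebibliography}{9}

\bibitem{B} Bhawalkar, K., Feng, Z., Gupta, A., Mehta, A., Wajc, D.,
Wang, D. The average-value allocation problem. arXiv:2407.10401 (2024)

\bibitem{EO} Elkind, E., Orlin, J. B. On the hardness of finding subsets
with equal average. \emph{Information Processing Letters}, 113(13):
477--480 (2013)

\bibitem{GJ} Garey, M. R., Johnson, D. S. \emph{Computers and
Intractability: A Guide to the Theory of NP-Completeness}. W. H. Freeman,
1979

\bibitem{HTX} Han, Q., Tao, B., Xia, L. Average envy-freeness for
indivisible items. arXiv:2301.12653 (2023)

\bibitem{K} Karp, R. M. Reducibility among combinatorial problems. In
Miller, R. E., Thatcher, J. W. (eds.), \emph{Complexity of Computer
Computations}, 85--103. Plenum, New York, 1972

\bibitem{P} P\u{a}tca\c{s}, C. The debts' clearing problem's relation
with complexity classes. \emph{Acta Mathematica Academiae Paedagogicae
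Ny\'{\i}regyh\'{a}ziensis}, 28(2): 217--226 (2012)

\bibitem{V} Verhoeff, T. Settling multiple debts efficiently: an
invitation to computing science. \emph{Informatics in Education}, 3(1):
105--126 (2004)

\bibitem{XC} Xu, Y. Y., Cui, J. C. A variant of multi-task $n$-vehicle
exploration problem: maximizing every processor's average profit.
arXiv:1103.3224 (2011)

\end{thebibliography}

\end{document}
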